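\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}

\title{Limits of the Approximation of Hermitian Matrices by\\
Correlation Matrices using\\ Row-Scaled Cholesky Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reimer's modified Cholesky algorithm turns a Hermitian $n\times n$ matrix with unit diagonal into a correlation matrix by scaling the rows of the triangular factor. The permutation and the scaling factors can be chosen freely. This paper determines how much their best choice can achieve, provided that no pivot is zero.

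In the Frobenius norm, the worst-case ratio between the error of the best choice and the error of the nearest correlation matrix is $(1+o(1))\,n/\sqrt{2e\ln n}$ for real matrices and $(1+o(1))\,n/\sqrt{e\ln n}$ for complex matrices.

For a permutation fixed in advance, and for diagonal shifts followed by rescaling, the ratio is $(1+o(1))\,n$. Pivoting can therefore gain a factor of order $\sqrt{\ln n}$ and no more. In the spectral norm, the ratio is $(1+o(1))\,n$ even with the best permutation.

Preserving the zeros and the unit diagonal costs much less. The best Frobenius norm ratio under these two requirements lies between $\sqrt{n-3}$ and $\sqrt{n-1}$ for all $n\ge3$.

The lower bounds hold regardless of the computational effort. The upper bounds are existence statements and are not claimed at the cost of one Cholesky decomposition.
\end{abstract}

\section{Introduction}

An estimated correlation matrix often has negative eigenvalues and must be repaired before it can be used. The nearest correlation matrix \cite{Higham2002} is expensive to compute and may destroy zero entries. Reimer \cite{Reimer} proposed a modified Cholesky algorithm which avoids both problems, and reported errors that were usually close to optimal for random matrices of order at most $50$.

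He also pointed out that the permutation and the scaling factors in his algorithm could be selected by other rules. This raises the question of how good the algorithm can become. The question is answered for the worst case in Section~\ref{sec:main}. Other methods are measured on the same scale in Section~\ref{sec:comparison}, and Section~\ref{sec:conclusions} summarizes the consequences. A quantization theorem needed for one upper bound is proved in the appendix.

\subsection{Objectives and approximation ratios}

Let $\F=\R$ and $\beta:=1$, or $\F=\C$ and $\beta:=2$. A correlation matrix is a positive semidefinite matrix in $\F^{n\times n}$ with unit diagonal. Let $\cU_n$ be the set of Hermitian matrices in $\F^{n\times n}$ with unit diagonal that are not positive semidefinite. For $A\in\cU_n$, four of the seven objectives in \cite{Reimer} are relevant here. With their original labels, they ask the following of an approximation $B$:
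\begin{enumerate}[leftmargin=4em,itemsep=0pt]
\item[(\textbf{O1})] $B\succeq0$.
\item[(\textbf{O2})] $B$ is close to $A$.
\item[(\textbf{O6})] $B$ vanishes wherever $A$ vanishes.
\item[(\textbf{O7})] $B$ has a prescribed diagonal, which in this paper is always the unit diagonal.
\end{enumerate}
The other three concern the condition number, the run time and the memory. Imposing them as well cannot invalidate a lower bound.

To quantify (O2), let $\mu(A)$ and $\mu_2(A)$ be the distances from $A$ to the correlation matrices in the Frobenius norm and the spectral norm. Write $A=A_+-A_-$ with $A_\pm\succeq0$ and $A_+A_-=0$, and put $\nu(A):=\|A_-\|_F$. Since $A_+$ is a nearest positive semidefinite matrix in both norms \cite{Higham1988},
\[
\|A_-\|_2\le\nu(A)\le\mu(A)\quad\text{and}\quad\|A_-\|_2\le\mu_2(A).
\]
If $\mathcal M(A)$ is the set of approximations available to a class of methods, the approximation ratio of the class is
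\[
\rho_n(\mathcal M):=\sup_{A\in\cU_n}\ \inf_{B\in\mathcal M(A)}\frac{\|B-A\|_F}{\mu(A)}.
\]
The same quotient is used in the experiments on correlation matrices in \cite{Reimer}. Because of the infimum, a lower bound on $\rho_n(\mathcal M)$ applies to every method in the class, even if its parameters are tuned for each input.

\subsection{Existing methods and error bounds}

Shrinking replaces $A$ by a convex combination of $A$ and the identity \cite{HSS}. The classical modified Cholesky algorithms of $LDL^T$ type \cite{GMW,SE,FO} add a nonnegative diagonal matrix, after which the unit diagonal can be restored by a two-sided scaling. Both approaches meet (O1), (O6) and (O7).

Higham and Strabi\'c \cite{HS} derived upper bounds on $\mu(A)$ from the eigensystem and from modified Cholesky decompositions. For unit diagonal matrices with entries of modulus at most one, they showed that the eigensystem bounds exceed $\mu(A)$ by a factor of at most $1+n\sqrt n$.

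Reimer proved a formula and an absolute bound for the error of his algorithm \cite[Theorem~5]{Reimer}. His rule MINIMAL\_CHANGE minimizes the error added in a single step \cite[Theorem~6]{Reimer}. Neither result relates the total error to $\mu(A)$.

Algorithms for nearest correlation matrices with prescribed zeros are given, for example, in \cite{SimonAbell,Fakhar}. No sharp comparison of this problem with the unconstrained one appears to have been published.

The Frobenius norm results of this paper are collected in the following table. The classes are specified in Definition~\ref{def:classes}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llc}
\hline
Class of approximations & Approximation ratio & Theorem\\
\hline
Diagonal shift and rescaling & $(1+o(1))\,n$ & \ref{thm:classical}\\
Row scaling, fixed permutation & $(1+o(1))\,n$ & \ref{thm:classical}\\
Row scaling, best permutation & $(1+o(1))\,n\sqrt{\beta/(2e\ln n)}$ & \ref{thm:lower}, \ref{thm:upper}\\
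All that meet (O1), (O6), (O7) & between $\sqrt{n-3}$ and $\sqrt{n-1}$ & \ref{thm:sparseupper}, \ref{thm:sparselower}\\
\hline
\end{tabular}
\end{center}

The logarithm arises because a good permutation places similar rows next to each other, which is a clustering problem. The closest results of this kind concern the covariance loss, studied by Boedihardjo, Strohmer and Vershynin \cite{BSV} and by Jain, Sah and Sawhney \cite{JSS}. A random vector in the unit ball can be divided into $m$ clusters with a covariance loss of $O(1/\sqrt{\ln m})$ in the Frobenius norm, and this order is optimal. Here a spectral norm bound with a precise constant is needed, without a bound on the individual vectors. Its proof shares the reduction to logarithmic dimension and the separate treatment of heavy points with \cite{JSS}. It also uses two known ideas from information theory: the Gaussian test channel of reverse water-filling \cite[Chapter~10]{CT} and the simulation of a channel by rejection sampling, as in \cite{HJMR}.

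\section{The approximation ratio of row scalings}\label{sec:main}

In this section, the possible outputs of Reimer's algorithm are described first. Their approximation ratio is then bounded from below and from above.

\subsection{The classes of approximations}

\begin{definition}\label{def:classes}
Let $A\in\cU_n$ and let $p$ be a permutation of $\{1,\dots,n\}$.
\begin{enumerate}[label=\alph*)]
\item $\cR_p(A)$ is the set of correlation matrices $B$ for which $\omega\in[0,1]^n$ exists with
\[
B_{p_ip_j}=\omega_{\max\{i,j\}}A_{p_ip_j}\quad\text{for all }i\ne j.
\]
The elements of $\cR(A):=\bigcup_p\cR_p(A)$ are called row scalings of $A$.
\item $\cD(A)$ is the set of correlation matrices $S(A+\Delta)S$, where $\Delta$ is diagonal and nonnegative and $S=(I+\Delta)^{-1/2}$.
\item $\cS(A)$ is the set of all correlation matrices that vanish wherever $A$ vanishes.
\end{enumerate}
\end{definition}

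With a prescribed unit diagonal, step $i$ of Reimer's algorithm selects an index $p_i$ and multiplies the off-diagonal part of row $i$ of the factor $L$ by some $\omega_i\in[0,1]$. The pivot $d_i$ is then determined by $(LDL^H)_{ii}=1$. If no pivot is zero, the output satisfies the equation in a) by \cite[Lemma~3 and Theorem~1]{Reimer}. Zero pivots do not occur if the output is positive definite. They also do not occur under the rule MINIMAL\_CHANGE, which selects a zero pivot only if a zero diagonal entry is allowed.

Conversely, every positive definite $B\in\cR(A)$ is a possible output. Before it is scaled, row $i$ of $L$ depends linearly on $A_{p_ip_1},\dots,A_{p_ip_{i-1}}$. By induction on $i$, the choices $p$ and $\omega$ from a) thus reproduce the permuted $LDL^H$ decomposition of $B$. They are admissible if the bounds on the pivots are wide enough.

The following notation is used from now on. The vector of ones is $\one$, and $J:=\one\one^T$. For a matrix $M$ and an index set $C$, the matrix $M_C$ agrees with $M$ on $C\times C$ and is zero elsewhere. A number $\eta\in(0,\frac18)$ is fixed. In this section and in the appendix, $n$ is assumed to be sufficiently large. The terms $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They may depend on $\eta$, but are uniform in the matrices and permutations.

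\subsection{Lower bound}

It is shown in Theorem~\ref{thm:lower} that some matrices are far from all their row scalings. Since each permutation has to be excluded, a positive semidefinite test matrix is constructed for each of them.

Put
\[
\ell:=2\lceil n^{1/2-\eta}\rceil\quad\text{and}\quad b:=\lceil n^{1-\eta/2}\rceil.
\]
Divide $\{b+1,\dots,n-b\}$ into consecutive intervals of length $\ell$, called blocks, and a remainder of fewer than $\ell$ indices. The blocks cover $(1-o(1))n$ indices. Vectors $z_1,\dots,z_n$ in the Euclidean unit ball of $\F^k$ are called \emph{balanced} if they vanish outside the blocks and sum to zero on every block.

The first lemma enlarges the Gram matrix of balanced vectors so that the row sums of its lower triangle are under control.

\begin{lemma}\label{lem:test}
Let $z_1,\dots,z_n$ be balanced. Then a matrix $Z\succeq(z_i^Hz_j)_{i,j}$ exists with $Z\one=0$ and
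\[
Z_{ii}\le2,\qquad-\re\sum_{j<i}Z_{ij}\le(1+o(1))\frac{i-1}{n}\qquad\text{for all }i,
\]
where the term $o(1)$ depends only on $n$ and $\eta$.
\end{lemma}

\begin{proof}
For $0\le i\le n$, define $s_i:=z_1+\dots+z_i$ and $\phi_i:=i(n-i)/n$. Then $\|s_i\|\le\ell$, and $s_i=0$ unless $b<i<n-b$. Moreover $\phi_i\ge b/2$ for $b\le i\le n-b$, and $\ell^2=o(b)$. Hence
\[
h_i:=\sqrt{\phi_i-\|s_i\|^2}
\]
is real for all $i$, and $h_i\ge\sqrt b/2$ for $b\le i\le n-b$.

Let $S_i:=(s_i,h_i)\in\F^{k+1}$, $\zeta_i:=S_i-S_{i-1}=(z_i,h_i-h_{i-1})$ and $Z_{ij}:=\zeta_i^H\zeta_j$. Then $Z\succeq(z_i^Hz_j)_{i,j}$, and $S_0=S_n=0$ implies $Z\one=0$. Since $\|S_i\|^2=\phi_i$,
\begin{equation}\label{eq:g}
g_i:=-2\re\sum_{j<i}Z_{ij}=\|\zeta_i\|^2-(\phi_i-\phi_{i-1})=\|\zeta_i\|^2-1+\frac{2i-1}{n}.
\end{equation}

If $i\le b$ or $i>n-b$, then $s_i=s_{i-1}=0$ and
\[
\|\zeta_i\|^2=\bigl(\sqrt{\phi_i}-\sqrt{\phi_{i-1}}\bigr)^2\le|\phi_i-\phi_{i-1}|\le1.
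\]
For $i\le b$, this gives $g_i\le0$ because $\phi_i\ge\phi_{i-1}$.

If $b<i\le n-b$, then $|h_i^2-h_{i-1}^2|\le1+2\ell$ and thus
\[
(h_i-h_{i-1})^2\le\frac{4(1+2\ell)^2}{b}=O(n^{-3\eta/2})=o(b/n).
\]
Hence $\|\zeta_i\|^2\le1+o(b/n)$ for all $i$. For $i>b$, equation \eqref{eq:g} now implies $g_i\le(1+o(1))\,2(i-1)/n$.
\end{proof}

The examples are defined by points $y_1,\dots,y_n$ in the unit ball of $\F^k$ and a positive number $\varepsilon=o(1/n)$. Let $G:=(y_i^Hy_j)_{i,j}$ and
\begin{equation}\label{eq:A}
A_{ii}:=1,\qquad A_{ij}:=1-\varepsilon(1+G_{ij})\quad\text{for }i\ne j.
\end{equation}
Then $|A_{ij}|\le1$ and $|1-A_{ij}|\le2\varepsilon$. The matrix $A$ differs from the correlation matrix $(1-\varepsilon)J+\varepsilon I$ by $\varepsilon$ times the off-diagonal part of $G$. Both $G$ and its diagonal part lie between $0$ and $\|G\|_2I$, and $G$ has rank at most $k$. Thus
\begin{equation}\label{eq:mu}
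\mu_2(A)\le\varepsilon\|G\|_2\quad\text{and}\quad\mu(A)\le\varepsilon\sqrt k\,\|G\|_2.
\end{equation}

The next lemma converts balanced vectors into a bound on the error.

\begin{lemma}\label{lem:error}
Let $A$ be given by \eqref{eq:A} with $k=o(n)$, let $p$ be a permutation and let $\sigma>0$ be a constant. Suppose that balanced vectors exist with $\re\sum_iy_{p_i}^Hz_i\ge(\sigma-o(1))n$. Then $A\in\cU_n$ and
\[
\|B-A\|_F\ge\|B-A\|_2\ge(1-o(1))\frac{\varepsilon\sigma^2n^2}{k}\quad\text{for all }B\in\cR_p(A).
\]
\end{lemma}

\begin{proof}
After relabeling, $p_i=i$. Let $Z$ be the matrix from Lemma~\ref{lem:test}. Since $G\succeq0$,
\[
\tr(ZG)\ge\sum_{i,j}z_i^Hz_j\,y_j^Hy_i=\Bigl\|\sum_iz_iy_i^H\Bigr\|_F^2\ge\frac1k\Bigl|\sum_iy_i^Hz_i\Bigr|^2.
\]
Together with $ZJ=0$ and $Z_{ii}\le2$, this results in
\begin{equation}\label{eq:ZA}
\tr(ZA)=\varepsilon\sum_i(1+G_{ii})Z_{ii}-\varepsilon\tr(ZG)\le-(1-o(1))\frac{\varepsilon\sigma^2n^2}{k}.
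\end{equation}
In particular, $A$ is not positive semidefinite.

Let $B\in\cR_p(A)$, $t_i:=1-\omega_i\ge0$ and $\tau:=\frac2n\sum_i(i-1)t_i$. Because $|Z_{ij}|\le2$ and $|1-A_{ji}|\le2\varepsilon$, Lemma~\ref{lem:test} implies
\[
\tr(Z(B-A))=-2\sum_it_i\re\sum_{j<i}Z_{ij}A_{ji}\le(1+o(1))\tau+4\varepsilon n\tau=(1+o(1))\tau.
\]
Since $\tr(ZB)\ge0$, equation \eqref{eq:ZA} yields $\tau\ge(1-o(1))\varepsilon\sigma^2n^2/k$. Finally,
\[
\|B-A\|_2\ge\tfrac1n\one^T(A-B)\one\ge(1-2\varepsilon)\tau.\qedhere
\]
\end{proof}

It remains to find points for which suitable balanced vectors exist in every order. For this it suffices that no small ball contains a substantial part of a block.

\begin{lemma}\label{lem:points}
Let $r\in(\eta,1)$ be a constant, and let $k\le\ln^2n$ satisfy $r^{\beta k}\le n^{-1/2-2\eta}$. Then points $y_1,\dots,y_n$ in the unit ball of $\F^k$ exist such that $\|G\|_2\le(1+o(1))n/k$ and, for every permutation $p$, there are balanced vectors with
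\[
\re\sum_iy_{p_i}^Hz_i\ge(r-\eta-o(1))n.
\]
\end{lemma}

\begin{proof}
Draw the points independently and uniformly from the unit ball. By symmetry, $\E\,y_iy_i^H\preceq I/k$. By independence, $\E\|\sum_i(y_iy_i^H-\E\,y_iy_i^H)\|_F^2\le n$. Hence, with probability at least $3/4$,
\[
\|G\|_2=\Bigl\|\sum_iy_iy_i^H\Bigr\|_2\le\frac nk+2\sqrt n.
\]

Let $q:=\lceil2e\,n^{1/2-2\eta}\rceil=o(\ell)$. A fixed ball of radius $r$ contains at least $q$ of the points with probability at most
\[
\binom nq r^{\beta kq}\le\Bigl(\frac{e\,n\,r^{\beta k}}{q}\Bigr)^q\le2^{-q}.
\]
The unit ball has an $\eta$-net with at most $(3/\eta)^{\beta k}=o(2^q)$ elements. Thus, with probability $1-o(1)$, every ball of radius $r-\eta$ with center in the unit ball contains fewer than $q$ points. Fix points with both properties.

Let $p$ be a permutation and $C$ a block. Let $c$ minimize $\sum_{i\in C}\|y_{p_i}-c\|$ over $\F^k$. It can be chosen in the unit ball, since the projection onto this ball increases none of the distances. Zero is a subgradient at $c$. This means that vectors $z_i$ exist with
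\[
\|z_i\|\le1,\qquad\sum_{i\in C}z_i=0,\qquad\re\,(y_{p_i}-c)^Hz_i=\|y_{p_i}-c\|.
\]
Hence
\[
\re\sum_{i\in C}y_{p_i}^Hz_i=\sum_{i\in C}\|y_{p_i}-c\|\ge(\ell-q)(r-\eta).
\]
Summation over the blocks completes the proof.
\end{proof}

The lower bound follows by choosing the dimension $k$.

\begin{theorem}\label{thm:lower}
There are matrices $A\in\cU_n$ with entries of modulus at most one such that
\[
\|B-A\|_F\ge(1-o(1))\,n\sqrt{\frac{\beta}{2e\ln n}}\;\mu(A)\quad\text{for all }B\in\cR(A).
\]
\end{theorem}

\begin{proof}
Let $k:=\lceil(2/\beta)\ln n\rceil$ and $r:=e^{-1/4-\eta}$. Then $r^{\beta k}\le n^{-1/2-2\eta}$. Define $A$ by \eqref{eq:A} with the points of Lemma~\ref{lem:points}. Lemma~\ref{lem:error} applies to every permutation with $\sigma=r-\eta$. Together with \eqref{eq:mu}, it gives
\[
\frac{\|B-A\|_F}{\mu(A)}\ge(1-o(1))\frac{(r-\eta)^2\,n}{\sqrt k}\quad\text{for all }B\in\cR(A).
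\]
Since $(r-\eta)^2\to e^{-1/2}$ for $\eta\to0$, the statement follows by letting $\eta$ tend to zero sufficiently slowly.
\end{proof}

\subsection{Upper bound}

Theorem~\ref{thm:upper} shows that the lower bound is attained, including its constant. The indices are arranged in clusters, and the scaling factor decreases slightly from each cluster to the next. These steps add multiples of leading principal submatrices of $A_+$, which compensate for the part of $A_-$ that is nearly constant on the clusters. Only the remaining part has to be removed by shrinking.

For $A\in\cU_n$, the abbreviations
\begin{equation}\label{eq:chi}
X:=A_+,\quad N:=A_-,\quad\nu:=\|N\|_F,\quad\chi:=\sqrt{(1-4\eta)\frac{2e\ln n}{\beta}},\quad\delta:=\frac\nu\chi
\end{equation}
are used. The clusters are constructed first.

\begin{lemma}\label{lem:clusters}
Let $\delta\le1$. Then there is a partition of $\{1,\dots,n\}$ into sets $C_1,\dots,C_m,W$, where $m=0$ or $W=\emptyset$ is allowed, and an orthogonal projector $\Pi$ with $\Pi=\sum_{a=1}^m\Pi_{C_a}$ such that
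\begin{gather}
N\preceq(1+7\eta)\delta I+\frac{2\nu}{\eta}(\Pi+I_W),\label{eq:c1}\\
\frac{2\nu}{\eta}\Pi\preceq\frac{\eta\delta}{m+1}\sum_{a=1}^mX_{H_a}\quad\text{with }H_a:=C_1\cup\dots\cup C_a,\label{eq:c2}\\
\sum_{i\in W}\sum_{j=1}^n|A_{ij}|^2=O\Bigl(\frac{n^2}{\ln^3n}\Bigr).\label{eq:c3}
\end{gather}
\end{lemma}

\begin{proof}
Theorem~\ref{thm:quant} in the appendix, applied to $N/\delta$, provides matrices $Y$ and $\hat Y$ with
\begin{equation}\label{eq:Y}
YY^H\preceq N\preceq YY^H+\eta\delta I,\qquad\|Y-\hat Y\|_2^2\le(1+3\eta)\delta,
\end{equation}
where $\hat Y$ has at most $n^{1/2-\eta}$ distinct rows. Put $\Lambda:=\ln^2n$ and $\xi:=1+\chi$. Since $X\succeq0$ and $X_{ii}=1+N_{ii}\le\xi$, all entries of $X$ have modulus at most $\xi=O(\sqrt{\ln n})$.

First the partition is defined. Initially all indices are unassigned. As long as some $j$ satisfies $|X_{ij}|\ge1/\Lambda$ for at least $n/\Lambda^2$ unassigned indices $i$, assign these indices to $j$ and set $u_i:=X_{ij}$ for them. This stops after at most $\Lambda^2$ rounds. Divide $\{u\in\F:|u|\le\xi\}$ into $O(\xi^2\Lambda^4)$ cells of diameter at most $\Lambda^{-2}$. Call two assigned indices equivalent if they are assigned to the same $j$, their values $u_i$ lie in the same cell and their rows of $\hat Y$ are equal. There are at most $n^{1/2-\eta/2}$ equivalence classes. Let $C_1,\dots,C_m$ be those with at least $\sqrt n$ elements, and let $W$ contain all other indices.

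By the stopping rule, the unassigned indices contribute at most $n(\xi^2+1)/\Lambda^2$ to the squared norm of each column of $X$. The small classes contain at most $n^{1-\eta/2}$ indices. Hence
\[
\sum_{i\in W}\sum_j|X_{ij}|^2\le\frac{n^2(\xi^2+1)}{\Lambda^2}+n^{2-\eta/2}\xi^2=O\Bigl(\frac{n^2}{\ln^3n}\Bigr).
\]
This implies \eqref{eq:c3} because $\|A-X\|_F\le\chi$.

Next the projector is defined. Let $v_a$ have the entries $u_i$ on $C_a$ and zeros elsewhere, and put
\[
\Pi:=\sum_{a=1}^m\frac{v_av_a^H}{\|v_a\|^2}.
\]
The vector $v_a$ is the restriction to $C_a$ of some column $x_j$ of $X$. Since $x_jx_j^H\preceq X_{jj}X$, it follows that $v_av_a^H\preceq\xi X_{C_a}$. Furthermore $\|v_a\|^2\ge\sqrt n/\Lambda^2$. With $H_0:=\emptyset$, every vector $x$ satisfies
\[
x^HX_{C_a}x=\|X^{1/2}(I_{H_a}-I_{H_{a-1}})x\|^2\le2x^HX_{H_a}x+2x^HX_{H_{a-1}}x.
\]
Thus
\[
\Pi\preceq\frac{4\xi\Lambda^2}{\sqrt n}\sum_{a=1}^mX_{H_a}.
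\]
This implies \eqref{eq:c2} because $\nu=\chi\delta$ and $m\le n^{1/2-\eta/2}$.

Finally, consider the orthogonal projector $\Pi':=\Pi+I_W$. Choose $i_a\in C_a$, and let $\Theta$ be diagonal with $\Theta_{ii}:=u_i/u_{i_a}$ for $i\in C_a$ and $\Theta_{ii}:=1$ for $i\in W$. Then $\|I-\Theta\|_2\le1/\Lambda$. On each $C_a$, every column of $\Theta\hat Y$ is a multiple of $v_a$, so $(I-\Pi')\Theta\hat Y=0$. By \eqref{eq:Y}, $\|Y\|_2^2\le\nu$ and $\|\hat Y\|_2\le(\sqrt\chi+2)\sqrt\delta$. Hence
\[
\|(I-\Pi')Y\|_2\le\|Y-\hat Y\|_2+\|\hat Y\|_2/\Lambda\le\sqrt{(1+4\eta)\delta}.
\]
The decomposition $x=(I-\Pi')x+\Pi'x$ now gives
\[
\|Y^Hx\|^2\le(1+\eta)(1+4\eta)\delta\|x\|^2+(1+\eta^{-1})\,\nu\,x^H\Pi'x.
\]
Together with \eqref{eq:Y} and $(1+\eta)(1+4\eta)+\eta\le1+7\eta$, this proves \eqref{eq:c1}.
\end{proof}

The upper bound holds even relative to the smaller distance $\nu(A)$.

\begin{theorem}\label{thm:upper}
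Every $A\in\cU_n$ has a positive definite row scaling $B$ with
\[
\|B-A\|_F\le(1+o(1))\,n\sqrt{\frac{\beta}{2e\ln n}}\;\nu(A),
\]
where the term $o(1)$ does not depend on $A$. Consequently,
\[
\rho_n(\cR)=(1+o(1))\,n\sqrt{\frac{\beta}{2e\ln n}}.
\]
\end{theorem}

\begin{proof}
Let $\theta:=(1+8\eta)\delta$. Since $\eta$ is arbitrary, it suffices to achieve $\|B-A\|_F\le(1+o(1))\theta n$. The formula for $\rho_n(\cR)$ then follows from $\nu\le\mu(A)$ and Theorem~\ref{thm:lower}. Note that
\begin{equation}\label{eq:AI}
\|A-I\|_F\le\|A\|_F\le\tr(X)+\nu=n+\tr(N)+\nu\le n+2\sqrt n\,\chi\delta.
\end{equation}
If $\theta\ge1$, the row scaling $B=I$ is therefore sufficient.

Let $\theta<1$. Take the partition of Lemma~\ref{lem:clusters}, put $C_{m+1}:=W$ and define
\[
t_a:=(1+7\eta)\delta+\frac{(a-1)\eta\delta}{m+1}\quad\text{for }1\le a\le m,\qquad t_{m+1}:=\min\Bigl\{1,\ \theta+\frac{2\nu}{\eta}\Bigr\}.
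\]
Then $t_a\le\theta$ and $c_a:=t_{a+1}-t_a\ge\eta\delta/(m+1)$ for $1\le a\le m$. List the indices in the order $C_1,\dots,C_{m+1}$ and use the scaling factor $1-t_a$ on $C_a$. A comparison of entries shows that the resulting unit diagonal matrix is
\[
B=\sum_{a=1}^{m+1}t_aI_{C_a}+\sum_{a=1}^mc_aA_{H_a}+(1-t_{m+1})A.
\]

By \eqref{eq:c2},
\[
M:=\sum_{a=1}^{m+1}t_aI_{C_a}+\sum_{a=1}^mc_aX_{H_a}\succeq\sum_{a=1}^{m+1}t_aI_{C_a}+\frac{2\nu}{\eta}\Pi\succ0.
\]
The block structure of $\Pi$ implies $\Pi_{H_a}\preceq\Pi$. Restricting \eqref{eq:c1} to $H_a$ thus gives $N_{H_a}\preceq M$ for $a\le m$. If $t_{m+1}<1$, equation \eqref{eq:c1} also gives $N\preceq M$. Hence
\[
B\succeq M-\sum_{a=1}^mc_aN_{H_a}-(1-t_{m+1})N\succeq\Bigl(t_{m+1}-\sum_{a=1}^mc_a\Bigr)M=t_1M\succ0.
\]
So $B$ is a positive definite row scaling.

An entry with both indices outside $W$ changes by at most $\theta|A_{ij}|$. Any other entry changes by at most $t_{m+1}|A_{ij}|$, and $t_{m+1}=O(\theta\sqrt{\ln n})$. Equations \eqref{eq:AI} and \eqref{eq:c3} result in
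\[
\|B-A\|_F^2\le\theta^2\|A-I\|_F^2+2t_{m+1}^2\sum_{i\in W}\sum_j|A_{ij}|^2\le(1+o(1))\theta^2n^2.\qedhere
\]
\end{proof}

\section{Comparison with other approximation methods}\label{sec:comparison}

The ratio of the best row scaling is now compared with that of the older methods and with the best ratio that the objectives permit.

\subsection{Diagonal shifts and fixed permutations}

The gain of order $\sqrt{\ln n}$ requires a permutation adapted to the values of $A$. It is not available to the classical algorithms followed by rescaling, whatever their pivoting strategy.

\begin{theorem}\label{thm:classical}
$\rho_n(\cD)=(1+o(1))n$, and $\rho_n(\cR_p)=(1+o(1))n$ for every permutation $p$ fixed in advance.
\end{theorem}

\begin{proof}
Let $A\in\cU_n$ and $\lambda:=\|A_-\|_2$. Shrinking gives $B:=(A+\lambda I)/(1+\lambda)$, which belongs to $\cD(A)$ and to every $\cR_p(A)$. Since $A-B=\lambda(B-I)$ and $|B_{ij}|\le1$,
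\begin{equation}\label{eq:shrink}
\|B-A\|_2\le\|B-A\|_F\le n\|A_-\|_2.
\end{equation}
This proves both upper bounds.

For the lower bounds, relabel so that $p_i=i$. Define $A$ by \eqref{eq:A} with $k=1$, $y_i=(-1)^i$ and $\varepsilon=n^{-3}$. Then $\mu(A)\le\varepsilon n$ by \eqref{eq:mu}. Since $\ell$ is even, the choice $z_i:=y_i$ on the blocks and $z_i:=0$ elsewhere is balanced. Lemma~\ref{lem:error} with $\sigma=1$ implies $\rho_n(\cR_p)\ge(1-o(1))n$.

Now let $B=S(A+\Delta)S\in\cD(A)$. Let $n'$ be the largest even number not exceeding $n$, and put $x_i:=(-1)^i$ for $i\le n'$ and $x_i:=0$ otherwise. Because $A+\Delta\succeq0$,
\[
\tr(\Delta)\ge-x^TAx=\varepsilon n'(n'-2).
\]
If $\|B-A\|_F\ge\varepsilon n^2=1/n$, nothing remains to be shown. Otherwise $1-S_{ii}S_{jj}=O(1/n)$ for all $i\ne j$. Thus $\Delta_{ii}=O(1/n)$ and $1-S_{ii}S_{jj}=(1+o(1))(\Delta_{ii}+\Delta_{jj})/2$. Hence
\[
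\|B-A\|_F\ge\frac1n\sum_{i\ne j}(1-S_{ii}S_{jj})A_{ij}\ge(1-o(1))\tr(\Delta)\ge(1-o(1))\varepsilon n^2.\qedhere
\]
\end{proof}

The example has no zero entries. The lower bound therefore also covers every deterministic permutation strategy that depends only on the sparsity pattern, such as a fill reducing ordering.

\subsection{Spectral norm}

In the spectral norm, even the best row scaling has asymptotically the same worst case as shrinking.

\begin{theorem}\label{thm:spectral}
\[
\sup_{A\in\cU_n}\ \inf_{B\in\cR(A)}\frac{\|B-A\|_2}{\mu_2(A)}=(1+o(1))\,n.
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:shrink}. For the lower bound, apply Lemma~\ref{lem:points} with $k=\lfloor\ln^2n\rfloor$ and $r=1-\eta$. By Lemma~\ref{lem:error} and \eqref{eq:mu}, the quotient is at least $(1-o(1))(1-2\eta)^2n$ for all $B\in\cR(A)$. The number $\eta$ is arbitrary.
\end{proof}

\subsection{Arbitrary approximations that preserve zeros}

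It could be suspected that a nearly linear ratio is the price of (O6) and (O7). Theorems~\ref{thm:sparseupper} and \ref{thm:sparselower} show that this price is only $(1+o(1))\sqrt n$. The statements of this subsection do not require $n$ to be large.

The main step is an inequality for complementary positive semidefinite matrices. Its proof starts with a rank one lower bound for a Schur product, of the kind studied by Vyb\'iral \cite{Vybiral} and Khare \cite{Khare}.

\begin{lemma}\label{lem:schur}
Let $B$ be a correlation matrix and let $Z\succeq0$ with $BZ=0$. Then
\[
\|Z\|_F^2\le n\sum_{i\ne j,\ B_{ij}\ne0}|Z_{ij}|^2.
\]
\end{lemma}

\begin{proof}
Write $i\sim j$ if $i\ne j$ and $B_{ij}\ne0$. Define
\[
r_i:=(B^2)_{ii}\ge1,\qquad s_i:=\sum_{j:\,j\sim i}|Z_{ij}|^2,\qquad K_{ij}:=\frac{n\,B_{ij}(B^2)_{ji}}{r_ir_j}.
\]
Let $x\in\F^n$ and $T:=\diag(x_i/r_i)$. The Cauchy--Schwarz inequality implies
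\[
\Bigl|\sum_ix_i\Bigr|^2=|\tr(B^{1/2}\,B^{1/2}TB)|^2\le n\|B^{1/2}TB\|_F^2=n\tr(T^HBTB^2)=x^HKx.
\]
Hence $K\succeq J$. Furthermore $K_{ii}=n/r_i$ and $|K_{ij}|\le n|B_{ij}|/\sqrt{r_ir_j}$. The matrix $(|Z_{ij}|^2)_{i,j}$ is positive semidefinite by the Schur product theorem. Thus
\[
\|Z\|_F^2\le\sum_{i,j}K_{ij}|Z_{ij}|^2\le n\sum_i\frac{Z_{ii}^2}{r_i}+n\sum_i\sum_{j:\,j\sim i}\frac{|Z_{ij}|^2}{\sqrt{r_ir_j}}\le n\sum_i\frac{Z_{ii}^2+s_i}{r_i},
\]
where $2/\sqrt{r_ir_j}\le1/r_i+1/r_j$ is used in the last step.

The equation $(BZ)_{ii}=0$ means $Z_{ii}=-\sum_{j:\,j\sim i}B_{ij}Z_{ji}$. Hence $Z_{ii}^2\le(r_i-1)s_i$, and the last sum is at most $\sum_is_i$.
\end{proof}

This lemma is applied to the Lagrange multiplier of the nearness problem.

\begin{theorem}\label{thm:sparseupper}
For every $A\in\cU_n$, some $B\in\cS(A)$ satisfies
\[
\|B-A\|_F\le\sqrt n\;\nu(A)\quad\text{and}\quad\|B-A\|_F\le\sqrt{n-1}\;\mu(A).
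\]
\end{theorem}

\begin{proof}
Let $\mathcal V$ be the real vector space of Hermitian matrices that vanish on the diagonal and wherever $A$ vanishes. Let $B$ minimize $\frac12\|B-A\|_F^2$ subject to $B\in A+\mathcal V$ and $B\succeq0$. The feasible set is $\cS(A)$, and $I$ is strictly feasible. Hence the Karush--Kuhn--Tucker conditions hold \cite[Section~5.9]{BV}: there is a $Z\succeq0$ with $BZ=0$ whose orthogonal projection onto $\mathcal V$ is $B-A$. Lemma~\ref{lem:schur} implies
\[
\|Z\|_F\le\sqrt n\,\|B-A\|_F.
\]
Moreover, for every $C\succeq0$,
\[
\|B-A\|_F^2=\tr(Z(B-A))=-\tr(ZA)\le\tr(Z(C-A)).
\]
The choice $C=A_+$ gives the first bound.

If $C$ is the nearest correlation matrix, $C-A$ has zero diagonal, so only the off-diagonal part of $Z$ contributes. Since $\|Z\|_F^2\le\tr(Z)^2\le n\sum_iZ_{ii}^2$, the squared norm of this part is at most $(1-1/n)\|Z\|_F^2\le(n-1)\|B-A\|_F^2$. This gives the second bound.
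\end{proof}

In particular, $\sqrt n\,\nu(A)$ is an upper bound on the distance to $\cS(A)$ that depends only on the eigenvalues. It overestimates both this distance and $\mu(A)$ by a factor of at most $\sqrt n$, which can be compared with the factor $1+n\sqrt n$ in \cite{HS}.

The next theorem shows that a sparsity pattern given by a tree already forces almost the same ratio.

\begin{theorem}\label{thm:sparselower}
$\sqrt{n-3}\le\rho_n(\cS)\le\sqrt{n-1}$ for all $n\ge3$.
\end{theorem}

\begin{proof}
Only the lower bound remains. Let $m:=\lfloor(n-1)/2\rfloor$. Appending a diagonal block $(1)$ changes none of the distances, so $n=2m+1$ can be assumed. Number the indices from $0$ to $2m$.

Let $s\in(0,1)$ and $c:=\sqrt{(1-s^2)/m}$. Let $X$ be the symmetric unit diagonal matrix with $X_{0i}=-c$ and $X_{i,m+i}=-s$ for $1\le i\le m$, and with zeros elsewhere above the diagonal. For real $x$,
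\[
x^TXx=\Bigl(x_0-c\sum_{i=1}^mx_i\Bigr)^2+\sum_{i=1}^m(x_{m+i}-sx_i)^2+c^2\sum_{1\le i<j\le m}(x_i-x_j)^2.
\]
Hence $X\succeq0$, and its kernel is spanned by the vector $v$ with $v_0=mc$, $v_i=1$ and $v_{m+i}=s$ for $1\le i\le m$.

Let $V$ be the off-diagonal part of $vv^T$, and let $E$ be the restriction of $V$ to the nonzero positions of $X$. For $t>0$, put $A:=X-tE$. Then $v^TAv=-t\|E\|_F^2<0$. Every $B\in\cS(A)$ satisfies
\[
0\le v^TBv=-t\|E\|_F^2+\tr(E(B-A))
\]
and thus $\|B-A\|_F\ge t\|E\|_F$.

Let $\gamma>\|E\|_F^2/\|V\|_F^2$. Then $v^T(\gamma V-E)v>0$. Since zero is a simple eigenvalue of $X$, the matrix $A+t\gamma V=X+t(\gamma V-E)$ is positive definite for small $t$. It has a unit diagonal, so $\mu(A)\le t\gamma\|V\|_F$. Letting $\gamma$ decrease to its lower limit gives
\[
\rho_n(\cS)\ge\frac{\|V\|_F}{\|E\|_F}.
\]
For $s\to1$, $\|V\|_F^2\to2m(2m-1)$ and $\|E\|_F^2\to2m$. Hence $\rho_n(\cS)\ge\sqrt{2m-1}$, which equals $\sqrt{n-2}$ for odd $n$ and $\sqrt{n-3}$ for even $n$.
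\end{proof}

\section{Conclusions}\label{sec:conclusions}

The best worst-case accuracy of Reimer's algorithm with unit diagonal and nonzero pivots has been determined asymptotically. No rule for the permutation and the scaling factors guarantees a Frobenius norm ratio below $(1-o(1))\,n\sqrt{\beta/(2e\ln n)}$, and a suitable choice attains this value up to a factor $1+o(1)$.

Row scaling with the best permutation thus has a smaller worst-case ratio than every diagonal shift followed by rescaling, but only by a factor of order $\sqrt{\ln n}$. The advantage disappears for a fixed permutation. In the spectral norm, there is asymptotically no advantage over shrinking.

Positive semidefiniteness, the zeros and the unit diagonal together force only the ratio $(1+o(1))\sqrt n$. An algorithm that approaches this ratio has to produce approximations other than row scalings. The matrices behind the lower bounds are very close to correlation matrices, and the bounds do not contradict the good results observed for random inputs in \cite{Reimer}.

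The proof of Theorem~\ref{thm:upper} uses an eigendecomposition, and that of Theorem~\ref{thm:sparseupper} uses a semidefinite program. Whether either ratio can be reached with $\frac13n^3+O(n^2)$ operations is not settled here.

\appendix
\section{Appendix}

\begin{theorem}\label{thm:quant}
Let $\eta\in(0,\frac18)$, let $n$ be sufficiently large depending on $\eta$, and let $\chi$ be as in \eqref{eq:chi}. Let $N\in\F^{n\times n}$ be positive semidefinite with $\|N\|_F\le\chi$. Then matrices $Y$ and $\hat Y$ over $\F$ exist such that $\hat Y$ has at most $n^{1/2-\eta}$ distinct rows and
\[
YY^H\preceq N\preceq YY^H+\eta I,\qquad\|Y-\hat Y\|_2^2\le1+3\eta.
\]
\end{theorem}

\begin{proof}
If $\|N\|_2\le1$, take $Y=N^{1/2}$ and $\hat Y=0$. Otherwise, let $\lambda_1,\dots,\lambda_K$ be the eigenvalues of $N$ that exceed $\eta$. Then $K\le\chi^2/\eta^2=O(\ln n)$. Let the columns of $Y$ be corresponding orthonormal eigenvectors multiplied by $\sqrt{\lambda_j}$. This gives the first two inequalities. Write the rows of $Y$ as $y_i^H$, so that $\sum_iy_iy_i^H=\diag(\lambda_j)$.

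Define
\[
\sigma_j:=\max\{\lambda_j,1\},\quad\alpha_j:=1-\frac1{\sigma_j},\quad\alpha:=\sum_j\alpha_j\in(0,K],\quad q_i:=\frac1\alpha\sum_j\frac{\alpha_j|y_{ij}|^2}{\sigma_j}.
\]
Then $\sum_iq_i=1$. Let $s_i$ be the smallest number of the form $(\eta/n)(1+\eta)^a$, $a\in\{0,1,\dots\}$, with $s_i\ge q_i$. The $s_i$ take $O(\ln n)$ values, and $\sum_is_i\le1+2\eta$. The inequality $\ln x\le x^2/(2e)$ implies
\begin{equation}\label{eq:rate}
R:=\frac\beta2\sum_j\ln\sigma_j\le\frac{\beta\chi^2}{4e}=\Bigl(\frac12-2\eta\Bigr)\ln n.
\end{equation}

First a random approximation of each row is defined. Let $g\in\F^K$ have a density proportional to $\exp(-\beta\|g\|^2/2)$, so that $\E\,gg^H=I$. Put $m_{ij}:=\sqrt{\alpha_j/s_i}\;y_{ij}$, and let $P_i$ be the law of $w=m_i+g$. Given $w$, define $\hat y_i$ and the residual $r_i:=y_i-\hat y_i$ by
\begin{equation}\label{eq:yhat}
\hat y_{ij}:=\sqrt{s_i\alpha_j}\;w_j,\qquad\text{so that}\qquad r_{ij}=\frac{y_{ij}}{\sigma_j}-\sqrt{s_i\alpha_j}\;g_j.
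\end{equation}
Since $\lambda_j/\sigma_j^2\le1-\alpha_j$,
\begin{equation}\label{eq:cov}
\sum_i\E_{P_i}r_ir_i^H=\diag\Bigl(\frac{\lambda_j}{\sigma_j^2}+\alpha_j\sum_is_i\Bigr)\preceq(1+2\eta)I.
\end{equation}
The numbers $h_i:=\E_{P_i}\|r_i\|^2$ thus have a sum of at most $2K$. Every real Gaussian variable $x$, centered or not, satisfies $\E x^4\le3(\E x^2)^2$. By Minkowski's inequality,
\begin{equation}\label{eq:fourth}
\E_{P_i}\|r_i\|^4\le3h_i^2.
\end{equation}

Next all $P_i$ are compared with one law $Q$, namely that of $(\sqrt{\sigma_j}\,g_j)_j$. The density $f_i:=dP_i/dQ$ satisfies
\[
\ln f_i(m_i+g)=R+\frac\beta2\sum_j\Bigl(\frac{|m_{ij}|^2+2\re(\overline{m_{ij}}\,g_j)}{\sigma_j}-\alpha_j|g_j|^2\Bigr).
\]
Here $\sum_j|m_{ij}|^2/\sigma_j=\alpha q_i/s_i\le\alpha$. Hence this expression has mean at most $R$ and variance $O(\alpha)=O(\ln n)$. With $F:=e^Rn^{\eta/2}$, Chebyshev's inequality gives
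\begin{equation}\label{eq:tail}
P_i(f_i>F)=O(1/\ln n)\quad\text{uniformly in }i.
\end{equation}

Now many rows are made to share the same approximation. Let $\gamma:=1/\ln^2n$. At most $2K/\gamma$ indices have $h_i>\gamma$. For them, set $\hat y_i:=y_i$ and $r_i:=0$. Divide the other indices greedily into at most $2K/\gamma+1$ groups $\Gamma$ with $\sum_{i\in\Gamma}h_i\le2\gamma$. Independently for each group, draw a sequence of independent samples from $Q$.

Each index $i$ scans the sequence of its group. Using its own independent randomness, it accepts a sample $w$ with probability $f_i(w)/F$ if $f_i(w)\le F$, and rejects it otherwise. The first accepted sample defines $\hat y_i$ by \eqref{eq:yhat}. This sample has the law $P_i(\,\cdot\mid f_i\le F)$, whose density with respect to $P_i$ is at most $1+o(1)$ by \eqref{eq:tail}.

Let $\hat Y$ have the rows $\hat y_i^H$, and put $V:=(Y-\hat Y)^H(Y-\hat Y)=\sum_ir_ir_i^H$. The density bound and \eqref{eq:cov} imply
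\[
\E V\preceq(1+o(1))(1+2\eta)I.
\]
The contributions of different groups to $V$ are independent. Thus the density bound, \eqref{eq:fourth} and Minkowski's inequality imply
\[
\E\|V-\E V\|_F^2\le\sum_\Gamma\E\Bigl(\sum_{i\in\Gamma}\|r_i\|^2\Bigr)^2\le4\sum_\Gamma\Bigl(\sum_{i\in\Gamma}h_i\Bigr)^2\le16\gamma K=o(1).
\]
Hence $\|Y-\hat Y\|_2^2=\|V\|_2\le1+3\eta$ with probability $1-o(1)$.

It remains to count the rows. Each trial is accepted with probability $P_i(f_i\le F)/F\ge1/(2F)$. With probability at least $1-1/n$, every index in a group therefore accepts one of the first $\lceil4F\ln n\rceil$ samples. The vector $\hat y_i$ is determined by the group of $i$, the value $s_i$ and the position of the accepted sample. By \eqref{eq:rate}, the number of distinct rows is then
\[
O(F\ln^5n)=O(n^{1/2-3\eta/2}\ln^5n),
\]
which is at most $n^{1/2-\eta}$ for large $n$. Both events hold together with positive probability.
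\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{BSV}
Boedihardjo, M., Strohmer, T., Vershynin, R.: Covariance loss, Szemeredi regularity, and differential privacy. arXiv:2301.02705 (2023)

\bibitem{BV}
Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press (2004)

\bibitem{CT}
Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)

\bibitem{Fakhar}
Fakhar, A., Polisano, K., Gannaz, I., Achard, S.: Graph-based correlation matrix generation: a convex optimization approach. arXiv:2607.22436 (2026)

\bibitem{FO}
Fang, H.-r., O'Leary, D.P.: Modified Cholesky algorithms: a catalog with new approaches. Math. Program. \textbf{115}(2), 319--349 (2008)

\bibitem{GMW}
Gill, P.E., Murray, W., Wright, M.H.: Practical Optimization. Academic Press (1981)

\bibitem{HJMR}
Harsha, P., Jain, R., McAllester, D., Radhakrishnan, J.: The communication complexity of correlation. IEEE Trans. Inform. Theory \textbf{56}(1), 438--449 (2010)

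\bibitem{Higham1988}
Higham, N.J.: Computing a nearest symmetric positive semidefinite matrix. Linear Algebra Appl. \textbf{103}, 103--118 (1988)

\bibitem{Higham2002}
Higham, N.J.: Computing the nearest correlation matrix -- a problem from finance. IMA J. Numer. Anal. \textbf{22}(3), 329--343 (2002)

\bibitem{HS}
Higham, N.J., Strabi\'c, N.: Bounds for the distance to the nearest correlation matrix. SIAM J. Matrix Anal. Appl. \textbf{37}(3), 1088--1102 (2016)

\bibitem{HSS}
Higham, N.J., Strabi\'c, N., \v{S}ego, V.: Restoring definiteness via shrinking, with an application to correlation matrices with a fixed block. SIAM Rev. \textbf{58}(2), 245--263 (2016)

\bibitem{JSS}
Jain, V., Sah, A., Sawhney, M.: Optimal minimization of the covariance loss. arXiv:2205.01773 (2022)

\bibitem{Khare}
Khare, A.: Sharp nonzero lower bounds for the Schur product theorem. arXiv:1910.03537 (2019)

\bibitem{Reimer}
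Reimer, J.: Approximation of Hermitian matrices by positive semidefinite matrices using modified Cholesky decompositions. arXiv:1806.03196 (2018), version dated May 4, 2019

\bibitem{SE}
Schnabel, R.B., Eskow, E.: A revised modified Cholesky factorization algorithm. SIAM J. Optim. \textbf{9}(4), 1135--1148 (1999)

\bibitem{SimonAbell}
Simon, D., Abell, J.: A majorization algorithm for constrained correlation matrix approximation. Linear Algebra Appl. \textbf{432}(5), 1152--1164 (2010)

\bibitem{Vybiral}
Vyb\'iral, J.: A variant of Schur's product theorem and its applications. arXiv:1909.11726 (2019)

\end{thebibliography}
}

\end{document}
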